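# Algorithmic Thresholds in Empirical Risk Minimization for Wide Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks are often trained on a number of samples comparable to their number of parameters. Outside the linearized regime, little is known rigorously about how well an efficient algorithm can fit the data in this scaling, or what fitting costs in test error.

We study a two-layer network with $m$ hidden units, trained on $n$ samples from a Gaussian multi-index model in dimension $d$, where $n/(md)\to\psi$ and $m$ is large. For every Lipschitz activation, we describe the trade-off between training and test error by one scalar differential equation. Local search with annealed input noise attains this trade-off in polynomial time. No algorithm that is Lipschitz in the data and treats the hidden units symmetrically does better.

In particular, the training error can be made arbitrarily small with bounded test error even at $n=md$, where the test error of linear interpolators diverges. The threshold is computational: for some activations the global minimum is near zero, while stable symmetric algorithms barely improve on the trivial predictor.

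## 1 Introduction

A network with about as many parameters as samples can fit a substantial part of the noise in its training set. How much it fits, and at what cost, depends on which region of a non-convex landscape the training algorithm reaches.

Sharp answers exist for models that are linear in their trainable parameters [HMRT22, MM22, MZh22]. For nonlinear training, memorization results such as [BELM20] give the order of the required width. Montanari and Zhou [MZ26] recently posed the general question:

> **Q.** *Which pairs of training and test errors can be reached in polynomial time on random data?*

For models that depend on $m$ projections of the input, they describe a set of achievable pairs through an $m\times m$ matrix-valued stochastic control problem. They obtain a Parisi-type formula for $m=1$ and leave optimality open. Two-layer networks are their motivating example, but the control problem gives no explicit answer at large width.

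We give an explicit answer for wide networks, together with a matching impossibility theorem. Suppose that the low-dimensional part of the network has test error $u$. Then the threshold is
$$\text{training error}=\Psi(u),\qquad \text{test error}=u+\xi(1),$$
where $\xi$ is determined by the activation and $\Psi$ is the flow of the differential equation (3) below.

### 1.1 Technical setting: Multi-index data and wide networks

**Assumption 1.** The pairs $(x_i,y_i)$ are i.i.d., with $x_i\sim\mathsf N(0,I_d)$ and $y_i=\varphi(W_*^{\mathsf T}x_i,\varepsilon_i)$. Here $W_*\in O(d,k)$, the noise $\varepsilon_i$ is independent of $x_i$, and $\mathbb Ey_i^2<\infty$.

We fit the network
$$f_\theta(x)=g(V^{\mathsf T}x)+\frac a{\sqrt m}\sum_{j=1}^m\sigma(\langle w_j,x\rangle),\qquad \theta=(V,W)\in\mathbb R^{d\times(\ell+m)},\quad |w_j|=1. \tag{1}$$
The activation $\sigma$ is Lipschitz, not affine, and centered under the standard Gaussian law. Examples are $\tanh$ and the centered ReLU. The *head* $g:\mathbb R^\ell\to\mathbb R$ is any Lipschitz function, possibly zero. It represents a narrow subnetwork that can specialize to the signal.

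We fix $k,\ell$ and $a,\psi>0$. We let $n,d\to\infty$ with $n/d\to\alpha:=\psi m$, and afterwards take $m$ large. The test error and the training error clipped at level $M$ are
$$L(\theta)=\mathbb E(y-f_\theta(x))^2,\qquad \hat L_M(\theta)=\frac1n\sum_{i=1}^n\min\{(y_i-f_\theta(x_i))^2,M^2\}.$$

Let $\sigma_j$ be the orthonormal Hermite coefficients of $\sigma$, and let $e=m^{-1/2}(1,\dots,1)^{\mathsf T}$. Define
$$\xi(q)=a^2\sum_{j\ge2}\sigma_j^2q^j,\qquad L^\flat(V,v)=\mathbb E\big(y-g(V^{\mathsf T}x)-a\sigma_1\langle v,x\rangle\big)^2 .$$
Thus $L^\flat(V,We)$ is the test error of the head together with the linear component of the hidden layer. Since $\sigma$ is Lipschitz, $\int_0^1\xi''=\xi'(1)<\infty$.

### 1.2 Connection with random systems of equations

Montanari and Urbani [MU25] study gradient flow for wide two-layer networks in this scaling by non-rigorous dynamical mean-field theory. They replace the outputs $f_\theta(x_i)$ by Gaussian processes. For $n$ equations given by independent isotropic Gaussian processes on a sphere, Montanari and Subag [MS23] analyze a Hessian descent algorithm. The differential equation (3) is theirs. We prove that it governs the actual network, and that it is optimal in the sense of Theorem 2.

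The closest impossibility results are those of Huang and Sellke [HS25] for spin glasses, and of Huang, Sellke and Sun [HSS26]. The latter characterize Lipschitz algorithms for a single projection of pure-noise data by a stochastic control problem. Achievability for several projections is due to [MZ24, MZ26].

### 1.3 General approach

**Achievability.** We smooth the network by Gaussian input noise and remove the noise slowly, as in graduated optimization [BZ87]. At a local minimum, positivity of the Hessian bounds the derivative of the loss in the noise level. This adapts ideas of Subag [Sub21] and Sellke [Sel24].

**Impossibility.** We reveal the covariates along a Brownian motion and follow the conditional expectation of the output. This is a continuous version of the correlated instances used in [HS25, HSS26]. We replace their branching overlap gap argument by a random matrix inequality, proved in the manner of Lehner [Leh99].

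### 1.4 Summary of main results and paper organization

**Algorithmic achievability.** Section 2 gives a polynomial-time algorithm that reaches $\Psi$ (Theorem 1).

**Impossibility and duality.** Section 3 shows that stable symmetric algorithms cannot go below $\Psi$ (Theorem 2), and gives a Parisi-type formula for it.

**Interpolation.** Section 4 locates the interpolation threshold and exhibits a computational gap.

Sections 5–7 contain the main proofs, and the appendices contain the auxiliary ones.

The impossibility theorem concerns a class of algorithms, not all of polynomial time. We do not know whether breaking the symmetry among hidden units can help, and we do not prove that our local search belongs to the class. Theorem 1 bounds the training error clipped at an arbitrary fixed level, while Theorem 2 also bounds the unclipped error.

### 1.5 Definitions and notation

We write $\hat{\mathbb E}$ for $n^{-1}\sum_{i\le n}$, and $O(d,m)$ for the $d\times m$ matrices with orthonormal columns. The letter $N$ denotes a standard Gaussian variable or vector. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

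"With high probability" (w.h.p.), $o(1)$ and $o_P(1)$ refer to $n\to\infty$ at fixed $m$. Terms $o_m(1)$ vanish as $m\to\infty$. Constants $C$ do not depend on $m$, except in Appendix B.

## 2 Main results (I): Algorithmic achievability

### 2.1 The threshold

For $q\in[0,1)$ and $u\ge0$, let
$$\Theta(q,u)=\min_{s^2+b^2\le1/\psi}\Big\{\xi'(q)(1-s)^2-2b\sqrt{u\,\xi''(q)}\Big\}. \tag{2}$$
This function is continuous and non-increasing in $u$, and $\Theta(q,0)\ge0$. Hence
$$u'(q)=\Theta(q,u(q)),\qquad u(0)=u_0 \tag{3}$$
has a unique non-negative solution, which extends continuously to $q=1$. We set $\Psi(u_0)=u(1)$. The map $\Psi$ is non-decreasing and 1-Lipschitz.

### 2.2 Overview of the algorithm

The algorithm receives a low-dimensional fit $(V,v)$, computed from the data by any method. It works with a mollified activation (Section 5). Put
$$\tilde y_i=y_i-g(V^{\mathsf T}x_i)-a\sigma_1\langle v,x_i\rangle,\qquad F^\sharp(z)=\frac a{\sqrt m}\sum_{j=1}^m\big(\sigma(z_j)-\sigma_1z_j\big).$$
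Let $F_q(z)=\mathbb EF^\sharp(\sqrt q\,z+\sqrt{1-q}\,N)$ be the average prediction under input noise. For $W\in O(d,m)$ and $\mathcal S\subset[n]$, define
$$r_i=\tilde y_i-F_q(W^{\mathsf T}x_i),\qquad \mathcal L_q(W,\mathcal S)=\frac1n\sum_{i\in\mathcal S}r_i^2 .$$
We call $W$ *stationary* if, for all $Y$ with $W^{\mathsf T}Y=0$ and $\|Y\|_F=1$, the second derivative of $\mathcal L_q/2$ along
$$t\mapsto (W+tY)(I+t^2Y^{\mathsf T}Y)^{-1/2}$$
is at least $-1/n$ at $t=0$.

Given parameters $q_0>0$ and $M'$, the algorithm proceeds as follows.

1. Draw $W$ uniformly from $O(d,m)$. At $q=q_0$, set $\mathcal S=\{i:|r_i|\le M'\}$.
2. Increase $q$ from $q_0$ to $1$ in $n$ equal steps. At each value of $q$, decrease $\mathcal L_q$ until $W$ is stationary, and then discard the samples with $|r_i|>M'$. Repeat this until no sample is discarded.
3. Normalize the columns of $W+(v-We)e^{\mathsf T}$ to obtain $\hat W$. Return $\hat\theta=(V,\hat W)$.

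The error bounds hold for any descent method that reaches a stationary point in step 2.

### 2.3 Achievability result

**Theorem 1.** *For all $\delta,K,M>0$ there are a choice of parameters and an $m_0$ such that the following holds for $m\ge m_0$. For any data-dependent $(V,v)$ with $\|(V,v)\|\le K$, the algorithm can be run in time polynomial in $n$, and w.h.p.*
$$\hat L_M(\hat\theta)\le\Psi\big(L^\flat(V,v)\big)+\delta,\qquad \big|L(\hat\theta)-L^\flat(V,v)-\xi(1)\big|\le\delta .$$

## 3 Main results (II): Impossibility and Parisi variational principle

**Definition.** A *stable symmetric algorithm* with norm bound $K$ is a sequence of maps $\theta=\mathcal A(X,y,\omega)$, where $X$ is the data matrix and $\omega$ is a standard Gaussian seed, with the following properties.

1. For each $y$, the map $(X,\omega)\mapsto\theta$ is $C_{\mathcal A}/\sqrt n$-Lipschitz in Euclidean norms, with $C_{\mathcal A}$ independent of $n$.
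2. We have $\|\theta\|\le K$, and $|w_j|\to1$ in probability.
3. The law of the random map $\mathcal A(\cdot,\cdot,\omega)$ is invariant under permutations of $w_1,\dots,w_m$.

The first condition is the usual one [HS25, HSS26]. It is designed to cover gradient descent, Langevin dynamics and message passing, with smooth bounded nonlinearities and a running time independent of $n$. The third holds when the hidden units are initialized i.i.d. and updated by the same rule. The head and the hidden layer may be trained jointly.

**Theorem 2.** *For all $\delta,K>0$ there are $M$ and $m_0$ such that the following holds for $m\ge m_0$. The output of every stable symmetric algorithm with norm bound $K$ satisfies, w.h.p.,*
$$\hat L_M(\theta)\ge\Psi\big(L^\flat(V,We)\big)-\delta,\qquad \big|L(\theta)-L^\flat(V,We)-\xi(1)\big|\le\delta .$$

The constant $C_{\mathcal A}$, and hence the running time, may depend arbitrarily on $m$.

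The proof uses a dual description of $\Psi$. Let $\mathscr G$ be the set of non-increasing Lipschitz functions $\Gamma:[0,1]\to(0,\infty)$. Define
$$D(q)=1+\Gamma(1)\xi'(1)-\int_q^1\xi'\,\mathrm d\Gamma,\qquad
\mathsf P(\Gamma;u_0)=\frac{u_0}{D(0)}+\int_0^1\Big(\frac{\xi'}{D}-\frac1{\psi\Gamma}\Big)\mathrm dq .$$

**Proposition 3.** $\Psi(u_0)=\sup_{\Gamma\in\mathscr G}\mathsf P(\Gamma;u_0)$.

## 4 Intermezzo: Interpolation and a computational gap

Let $\tau^2=\mathbb E\operatorname{Var}(y\mid x)>0$ be the Bayes error. Write $\xi=a^2\xi_1$ and $\mathsf A=\int_0^1\sqrt{\xi_1''}$.

**Corollary 4.** *There is $a_*(\psi)\in(0,\infty]$ such that $\Psi(\tau^2)=0$ if and only if $a\ge a_*(\psi)$. It is finite if and only if $\psi\le1$. For $\psi<1$,*
$$\frac{\tau}{\mathsf A}\sqrt\psi\ \le\ a_*(\psi)\ \le\ \frac\tau{\mathsf A}\sqrt{\frac\psi{1-\psi}} .$$

Since $L^\flat\ge\tau^2$, stable symmetric algorithms have training error bounded away from zero when $a<a_*$.

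Conversely, suppose that $(V,v)$ can be fitted efficiently to error $\tau^2+o_m(1)$. Least squares does this, for instance, when the regression function and $g$ are linear. At $a=a_*$, Theorem 1 then gives vanishing training error, with test error tending to
$$\tau^2+a_*(\psi)^2\,\xi_1(1).$$
This is finite at $\psi=1$. By contrast, the test error of linear interpolators diverges when the number of parameters approaches $n$ [HMRT22, MM22].

The threshold can lie far above the global minimum.

**Proposition 5.** *Let the labels be uniform signs independent of $X$, and take $g=0$, $a=1$, $\sigma(z)=\sqrt2\sin(\beta z)$. Then $\Psi(\tau^2)\ge(1-2/\sqrt\psi)_+^2$ for every $\beta>0$. On the other hand, for all $\psi,\delta>0$ there is $\beta$ such that, for all large $m$, w.h.p. $\min_{W\in O(d,m)}\hat L_\infty\le\delta$.*

## 5 Technical preliminaries

The first two lemmas are proved in Appendix A.

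**Lemma 6.** *Fix $K$. For each $m\ge2$, the following hold w.h.p., uniformly over $W\in\mathbb R^{d\times m'}$ with $m'\le m$ and $\|W\|\le K$.*

*(a) For all 1-Lipschitz $\chi:\mathbb R^{m'}\to\mathbb R$,*
$$|\hat{\mathbb E}\chi(W^{\mathsf T}x_i)-\mathbb E\chi(W^{\mathsf T}x)|\le C\sqrt{m'\log m/m}.$$
*The same bound holds for a fixed function $\chi(y,z)$ that is bounded by 1 and 1-Lipschitz in $z$.*

*(b) Let $m'=m$. For 1-Lipschitz $\chi:\mathbb R\to\mathbb R$, put*
$$S_\chi(x)=m^{-1/2}\sum_j\big(\chi(\langle w_j,x\rangle)-\mathbb E\chi(\langle w_j,x\rangle)\big).$$
*Then $\hat{\mathbb E}|S_\chi(x_i)|\le C$. If also $|w_j|=1$ and $\|\chi\|_\infty\le\eta$ for a fixed $\eta\le1/2$, then*
$$\hat{\mathbb E}|S_\chi(x_i)|+\|S_\chi\|_{L^2}\le C\eta\sqrt{\log(1/\eta)}.$$

**Lemma 7.** *If $|w_j|=1$, $\|\theta\|\le K$ and $\|W^{\mathsf T}W-I\|_F\le K$, then*
$$|L(\theta)-L^\flat(V,We)-\xi(1)|\le C/\sqrt m.$$

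**Smoothing.** Convolve $\sigma$ and $g$ with a narrow Gaussian, and recenter $\sigma$. The Lipschitz constants do not increase, and all derivatives of positive order become bounded. As the width of the Gaussian vanishes, the functions converge uniformly. By Lemma 6(b), the changes in $L$, in $L^\flat$ and, for fixed $M$, in $\hat L_M$ vanish uniformly in $m$ and in bounded $\theta$.

The derivative of the activation converges in Gaussian $L^2$, so $\xi''$ converges in $L^1[0,1]$. Hence $\mathsf P(\Gamma;\cdot)$ converges for each $\Gamma$. So does $\Psi$, because $\Theta$ is non-increasing in $u$. Once $M$ is fixed, we may therefore assume that $\sigma$ and $g$ are smooth.

The next two lemmas are proved in Appendix B. In them, $m$, $\alpha=\lim n/d$, $K$ and $\delta$ are arbitrary fixed numbers, and $X$ is a standard Gaussian $n\times d$ matrix with rows $x_i$. The matrices $A_i,\Gamma,\Phi_i,\Lambda$ are symmetric and $m\times m$. Both lemmas hold simultaneously for all coefficients, which may therefore depend on $X$.

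**Lemma 8.** *W.h.p. the following holds whenever $\|A_i\|,|c_i|,\|U\|,\|\Gamma\|,\|\Gamma^{-1}\|\le K$ and $\Gamma^{-1}+A_i\succeq I/K$, where $c_i\in\mathbb R^m$ and $U\in\mathbb R^{d\times m}$. Let $\mathcal D:\mathbb R^{n\times d}\to\mathbb R^{d\times m}$ be any linear map of norm at most $K/\sqrt n$. For a fresh standard Gaussian matrix $\Xi$ with rows $\Xi_i$, put*
$$Y=\mathcal D(\Xi),\qquad \Sigma=\mathbb E_\Xi Y^{\mathsf T}Y,\qquad \Delta_i=U^{\mathsf T}\Xi_i+Y^{\mathsf T}x_i .$$
*Then, with $h(A)=A(I+\Gamma A)^{-1}$,*
$$\hat{\mathbb E}\,\mathbb E_\Xi\big[\Delta_i^{\mathsf T}A_i\Delta_i+2c_i^{\mathsf T}Y^{\mathsf T}\Xi_i\big]\ \ge\ \operatorname{Tr}\big[(U^{\mathsf T}U+\Sigma)\hat{\mathbb E}h(A_i)\big]-\hat{\mathbb E}\,c_i^{\mathsf T}\Gamma c_i-\frac{\operatorname{Tr}(\Gamma^{-1}\Sigma)}\alpha-\delta .$$

**Lemma 9.** *There is $c>0$ such that w.h.p. the following holds whenever $\|A_i\|,\|\Phi_i\|,\|\Lambda\|\le K$ and $\alpha\hat{\mathbb E}\Phi_i^2\preceq I$. The matrix $\hat{\mathbb E}[A_i\otimes x_ix_i^{\mathsf T}]-\Lambda\otimes I_d$ has at least $cd$ eigenvalues below*
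$$\frac1m\Big(\hat{\mathbb E}\operatorname{Tr}[A_i(I+\Phi_i)^2]-\operatorname{Tr}\Lambda\Big)+\delta .$$

## 6 Annealed local search: Proof of Theorem 1

### 6.1 The derivative at a stationary point

**Lemma 10.** *Fix $\delta,q_0,M'>0$ and let $m$ be large. W.h.p., for all $q\in[q_0,1]$, all labels $\tilde y$, and all stationary $(W,\mathcal S)$ with $|r_i|\le M'$ on $\mathcal S$,*
$$\partial_q\mathcal L_q\le\Theta(q,\mathcal L_q)+\delta .$$

*Proof.* Write $F=F_q$, evaluated at $z_i=W^{\mathsf T}x_i$, and let $u=\mathcal L_q$. For $i\in\mathcal S$ put $A_i=\nabla F\nabla F^{\mathsf T}-r_i\nabla^2F$. For $i\notin\mathcal S$ put $A_i=0$ and $r_i=0$. Let $\Lambda$ be the symmetric part of $-\hat{\mathbb E}[r_iz_i\nabla F^{\mathsf T}]$.

The second derivative in the definition of stationarity equals
$$\hat{\mathbb E}\big[x_i^{\mathsf T}YA_iY^{\mathsf T}x_i\big]-\operatorname{Tr}(\Lambda Y^{\mathsf T}Y).$$
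It is at least $-\|Y\|_F^2/n$ on a subspace of codimension $m^2$. Lemma 9 therefore gives
$$\operatorname{Tr}\Lambda\le\hat{\mathbb E}\operatorname{Tr}[A_i(I+\Phi_i)^2]+o(1)$$
whenever the $\Phi_i$ are bounded and $\alpha\hat{\mathbb E}\Phi_i^2\preceq I$.

The Ornstein–Uhlenbeck equation $2q\,\partial_qF=\langle z,\nabla F\rangle-\Delta F$ gives $q\,\partial_q\mathcal L_q=\operatorname{Tr}\Lambda+\hat{\mathbb E}[r_i\Delta F]$. The Laplacians cancel, and we obtain
$$q\,\partial_q\mathcal L_q\le\frac1n\sum_{i\in\mathcal S}\Big(|(I+\Phi_i)\nabla F|^2-r_i\operatorname{Tr}\big[\nabla^2F\,(2\Phi_i+\Phi_i^2)\big]\Big)+o(1). \tag{4}$$

The matrix $\nabla^2F$ is diagonal with entries $O(m^{-1/2})$. We claim that, uniformly in $W$, $q$ and $t\in[-1,1]^n$, each of the following is $o_m(1)$:
$$\begin{gathered}
\hat{\mathbb E}\big||\nabla F|^2-q\xi'\big|,\qquad \hat{\mathbb E}|\langle e,\nabla F\rangle|,\qquad
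\Big\|\hat{\mathbb E}\nabla F\nabla F^{\mathsf T}-\frac{q\xi'}mI\Big\|_*,\\
\Big\|\hat{\mathbb E}\,t_i\Big((\nabla^2F)^2-\frac{q^2\xi''}mI\Big)\Big\|_* .
\end{gathered}\tag{5}$$
Indeed, pair the last two matrices with an arbitrary matrix of operator norm one, and bound $|t_i|$ by one. Each quantity is then controlled by the empirical mean of an $O(m^{-1/2})$-Lipschitz function of $z_i$. The Gaussian mean of this function is $O(m^{-1/2})$, because the coordinates of $z$ are independent. Lemma 6(a) proves the claim.

Fix a small $\eta>0$. Let $(s,b)$ be $(1-\eta)$ times a minimizer in (2). For $i\in\mathcal S$ take
$$\Phi_i^0=-s\,\frac{\nabla F\nabla F^{\mathsf T}}{q\xi'}+b\,\frac{r_i\nabla^2F}{q\sqrt{u\xi''}},$$
omitting the second term if $u\le\eta^2$. For $i\notin\mathcal S$ take $\Phi_i^0=0$. By (5), the right side of (4) at $\Phi^0$ is at most $q\Theta(q,u)+C\eta+o_m(1)$.

It remains to enforce the constraint on $\Phi$. The product of the two terms in $\Phi_i^0$ has nuclear norm $o_m(1)$, so (5) also gives
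$$\hat{\mathbb E}(\Phi_i^0)^2\preceq\frac{1-\eta}\alpha I+E,\qquad \|E\|_*=o_m(1).$$
Let $P$ project onto the eigenvectors of $E$ with eigenvalue at most $\eta/\alpha$. Then $\operatorname{rank}(I-P)=m\,o_m(1)$. The matrices $\Phi_i=P\Phi_i^0P$ satisfy $\alpha\hat{\mathbb E}\Phi_i^2\preceq I$, and
$$\hat{\mathbb E}\|\Phi_i-\Phi_i^0\|_F^2\le2\operatorname{Tr}\big[(I-P)\hat{\mathbb E}(\Phi_i^0)^2\big]=o_m(1).$$
Since $|\nabla F|$ and $\|\nabla^2F\|_F$ are bounded, this replacement changes (4) by $o_m(1)$. Choose $\eta$ small and then $m$ large. ∎

### 6.2 Integrating along the schedule

Let $u_0=L^\flat(V,v)$ and let $u(\cdot)$ solve (3). The initial $W$ is independent of the data, so $\hat{\mathbb E}F_{q_0}(z_i)^2\to\xi(q_0)$. Apply Lemma 6(a) to the clipped loss of $(V,v)$. For small $q_0$ and large $m$, the potential
$$\mathcal P=\mathcal L_q+M'^2\,|\mathcal S^c|/n$$
then starts below $u_0+\delta$. We may also assume $u(q_0)\ge u_0-\delta$. Neither descent nor discarding increases $\mathcal L_q$ or $\mathcal P$.

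Let $\lambda_j$ be the loss at the end of stage $q_j$, and let $\Delta q\le1/n$ be the step. At fixed $m$, between two stages,
$$|\partial_q^2\mathcal L_q|=O(1+\hat{\mathbb E}|z_i|^3)=O(\sqrt n).$$
Lemma 10 thus gives
$$\lambda_{j+1}\le\lambda_j+\Delta q\,\big(\Theta(q_j,\lambda_j)+2\delta\big).$$
If $\lambda_j\ge u(q_j)$, monotonicity of $\Theta$ shows that $\lambda_j-u(q_j)$ grows by at most $3\delta\,\Delta q$. Otherwise its next value is at most $C\Delta q$. The final loss is therefore at most $\Psi(u_0)+6\delta$.

Since $\Theta\le\xi'(1)$, the potential stays below $u_0+\xi'(1)+3\delta$. Hence $|\mathcal S^c|/n\le C/M'^2$. For $M'$ large, the discarded samples contribute at most $\delta$ to the loss clipped at $M$.

### 6.3 The output and the running time

Let $W'=W+(v-We)e^{\mathsf T}$ and $t_i=\langle v-We,x_i\rangle$. Then $W'e=v$ and $\hat{\mathbb E}t_i^2\le C$. The residuals of $(V,W')$ are $\tilde y_i-F^\sharp(z_i+t_ie)$, and
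$$|F^\sharp(z_i+t_ie)-F^\sharp(z_i)|\le|t_i|\,|\langle e,\nabla F^\sharp(z_i)\rangle|+Ct_i^2/\sqrt m .$$
By (5), the right side has empirical mean $o_m(1)$.

Next, $\sum_j\big||w_j'|-1\big|\le C$. Normalizing the columns therefore changes both $W'e$ and the predictions, in empirical $L^1$, by $O(m^{-1/2})$. The clipped loss is Lipschitz in the prediction, so $\hat L_M(\hat\theta)\le\Psi(u_0)+8\delta$. Lemma 7 gives the test error.

Finally, if $W$ is not stationary, an eigenvector computation finds a curve on which the second derivative is below $-1/n$. The third derivative along it is polynomially bounded. A step of inverse polynomial length, in one of the two directions, then decreases the loss by an inverse polynomial amount. There are $n+1$ stages and at most $n$ discards, so the total time is polynomial. Rescaling $\delta$ completes the proof. ∎

## 7 Stable algorithms: Proof of Theorem 2

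### 7.1 Choice of a bounded loss

In this section $C_0$ denotes constants that depend only on $K,\psi,a,k,\ell,g(0)$, the data model and the Lipschitz constants of $\sigma$ and $g$.

The value $L^\flat(V,We)$ is bounded, and both $\Psi$ and $\mathsf P(\Gamma;\cdot)$ are 1-Lipschitz. By Proposition 3, finitely many $\Gamma$ approximate $\Psi$ on the relevant range. It therefore suffices to fix $\Gamma\in\mathscr G$ and prove the bound with $\mathsf P(\Gamma;\cdot)$ in place of $\Psi$.

For $z=(z^V,z^W)\in\mathbb R^{\ell+m}$, put $F^\flat(z)=g(z^V)+a\sigma_1\langle e,z^W\rangle$, and regard $F^\sharp$ as a function of $z^W$. Then $f_\theta(x)=(F^\flat+F^\sharp)(\theta^{\mathsf T}x)$. Let $C_1$ bound the sum of the two Lipschitz constants.

Take $M_0$ large. Let $H$ be smooth, even, non-decreasing on $\mathbb R_+$ and eventually constant, with
$$H(r)=r^2/2\ \text{ for }|r|\le M_0,\qquad -\frac1{2\Gamma(0)C_1^2}\le H''\le1 .$$
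With $M^2=2\sup H$, we have
$$H'(r)^2\le2H(r)\le\min(r^2,M^2).$$
The choice of $M_0$ below depends only on $\delta$ and the constants $C_0$. We may therefore now assume that $\sigma$ and $g$ are smooth.

### 7.2 Revealing the data

Rotate so that $W_*$ spans the first $k$ coordinates. Split $X=[X^*,B]$ and $\theta^{\mathsf T}=[R^{\mathsf T},U^{\mathsf T}]$ accordingly. We condition on $(X^*,y)$ throughout, so that $B$ is a standard Gaussian matrix.

Let $(B_p)_{p\in[0,1]}$ be a matrix Brownian motion with $B_1=B$, and define
$$U_p=\mathbb E[U\mid\omega,B_p],\qquad Q(p)=\mathbb E\,U_p^{\mathsf T}U_p,\qquad \bar R=\mathbb ER,\qquad Z_p=X^*\bar R+B_pU_p .$$
Then $\mathrm dU_p=\mathcal D_p(\mathrm dB_p)$ for linear maps with $\|\mathcal D_p\|\le C_{\mathcal A}/\sqrt n$. In particular, $Q$ is Lipschitz and non-decreasing. By the Gaussian Poincaré inequality, the entries of $R$ and $U_p^{\mathsf T}U_p$ have variance $O(1/n)$. Thus $\hat{\mathbb E}|Z_{1,i}-\theta^{\mathsf T}x_i|^2\to0$.

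Let $\Pi$ project onto $\mathbb R^\ell\oplus\operatorname{span}(e)$, and let $\Pi^\perp=I-\Pi$. Permutation symmetry forces
$$\bar R=\bar R\,\Pi,\qquad Q(p)=c_m\,q(p)\,\Pi^\perp+\tilde Q(p),\qquad \tilde Q=\Pi\tilde Q\Pi .$$
Here $q$ is non-decreasing and normalized by $q(1)=1$. Since $|w_j|\to1$, we have $c_m=1+O(1/m)$ w.h.p. In particular $\|W^{\mathsf T}W-I\|_F\le C$ w.h.p., and Lemma 7 proves the claim about the test error.

Set
$$t(p)=p\,q(p),\qquad \tilde S=(p\tilde Q)',\qquad S=(pQ)'=c_mt'\,\Pi^\perp+\tilde S .$$
The weight $w(p)=1+t'+q'+\operatorname{Tr}\tilde S+\operatorname{Tr}\tilde Q'$ satisfies $\int_0^1w\le C_0$. Define $F_p=F_p^\flat+F_p^\sharp$, where
$$F^\flat_p(z)=\mathbb EF^\flat\big(z+(\tilde Q(1)-p\tilde Q(p))^{1/2}N\big),\qquad F_p^\sharp(z)=\mathbb EF^\sharp\big(z+\sqrt{1-t(p)}\,N\big).$$

For a fresh sample $(x,y)$, let $z_p$ start at $\bar R^{\mathsf T}W_*^{\mathsf T}x$ and have independent Gaussian increments with covariance $\tilde S\,\mathrm dp$. Then $F_p^\flat(z_p)$ is a martingale. Its second moment $\rho(p)$ satisfies
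$$\rho'(p)=\mathbb E\big[\nabla F_p^\flat(z_p)^{\mathsf T}\tilde S\,\nabla F^\flat_p(z_p)\big]\ge0,$$
and
$$u_0:=\mathbb E\big(y-F_0^\flat(z_0)\big)^2+\rho(1)-\rho(0)=L^\flat(V,We)+o_P(1). \tag{6}$$

### 7.3 Verification argument

Define
$$\nu(p)=p\,\xi'(t(p)),\qquad \frac1{\lambda(p)}=1+\int_p^1\Gamma(q)\,\mathrm d\nu,\qquad \Gamma_p=\Gamma(q(p))\,\Pi^\perp+m^{-1/2}\,\Pi .$$
We apply Itô's formula to
$$\mathcal V(p,y,z)=\lambda(p)H(y-F_p(z))$$
at $(y_i,Z_{p,i})$. Put $r_i=y_i-F_p(Z_{p,i})$. The gradient and Hessian of $\mathcal V$ are
$$c_i=-\lambda H'\nabla F_p,\qquad A_i=\lambda H''\nabla F_p\nabla F_p^{\mathsf T}+E_i,\qquad E_i=-\lambda H'\nabla^2F_p .$$

Since $\mathrm dZ=\mathrm dB\,U+B\,\mathrm dU+\mathrm d\langle B,U\rangle$, twice the spatial part of the drift is the left side of Lemma 8, with $x_i$ the rows of $B_p$. Apply that lemma to
$$B_p/\sqrt p,\qquad \sqrt p\,\mathcal D_p,\qquad c_i/\sqrt p,\qquad p\Gamma_p .$$
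The lower bound on $H''$ gives its positivity hypothesis for large $m$.

Here $h(A)=A(I+p\Gamma_pA)^{-1}$. The matrix $\hat{\mathbb E}h(A_i)$ concentrates by the Poincaré inequality. Its coefficient in the lemma is bounded, and may therefore be replaced by its mean $Q+pQ'=S$. We get
$$2\frac{\mathrm d}{\mathrm dp}\mathbb E\hat{\mathbb E}\mathcal V\ \ge\ \mathbb E\hat{\mathbb E}\big[2\partial_p\mathcal V+\operatorname{Tr}(Sh(A_i))-c_i^{\mathsf T}\Gamma_pc_i\big]-\frac{\operatorname{Tr}(\Gamma_p^{-1}Q')}\alpha-o(1). \tag{7}$$
At fixed $m$, all integrands are $O(1+\|B_p\|^2/n)$. Exceptional events, here and below, thus contribute $o_P(1)$ after integration in $p$.

We now evaluate (7) for large $m$. The last trace term equals $q'/(\psi\Gamma(q))+O(w/\sqrt m)$.

We have $\nabla^2F_p^\flat=\Pi\nabla^2F_p^\flat\Pi$, while $\nabla^2F_p^\sharp$ is diagonal with entries $O(m^{-1/2})$. Hence $\|E_i\|_F\le C$ and $\|\Gamma_pE_i\|\le C/\sqrt m$. In nuclear norm,
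$$h(E_i)=E_i-pE_i\Gamma_pE_i+O(m^{-1/2}).$$
The Sherman–Morrison formula and the heat equation then give, up to errors $O(w/\sqrt m)$,
$$\begin{aligned}
\operatorname{Tr}(Sh(A_i))&=-\lambda H'\operatorname{Tr}(S\nabla^2F_p)-pt'\,\Gamma(q)\lambda^2H'^2\|\nabla^2F_p^\sharp\|_F^2+T_i,\\
2\partial_p\mathcal V&=2\lambda'H+\lambda H'\operatorname{Tr}(S\nabla^2F_p),
\end{aligned}$$
where
$$T_i=\frac{\lambda H''\,\nabla F_p^{\mathsf T}S\nabla F_p}{1+p\lambda H''\,\nabla F_p^{\mathsf T}\Gamma_p\nabla F_p}.$$

The matrix $Z_p$ is the product of the standard Gaussian matrix $[X^*,B_p/\sqrt p]$ with a matrix of norm at most $2K$. The latter has Gram matrix $\bar R^{\mathsf T}\bar R+pQ+o_P(1)$, so its last $m$ columns have squared norm $t+O(1/m)$. By Lemma 6(b), w.h.p.,
$$\hat{\mathbb E}\Big[\big||\nabla F_p^\sharp|^2-\xi'(t)\big|+\big|\|\nabla^2F_p^\sharp\|_F^2-\xi''(t)\big|+|\Pi\nabla F_p^\sharp|\Big]=o_m(1),\qquad \hat{\mathbb E}|r_i|\le C_0 .$$
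Lemma 6(a) with $m'=\ell+1$ also gives
$$\hat{\mathbb E}\big[\nabla F_p^{\flat\mathsf T}\tilde S\,\nabla F_p^\flat\big]=\rho'+o_m(1)\,w .$$

Since $\nu'=\xi'(t)+pt'\xi''(t)$ and $\lambda'=\lambda^2\Gamma(q)\nu'$, the terms other than $T_i$ in the bracket of (7) average to
$$\lambda^2\Gamma(q)\,\nu'\;\hat{\mathbb E}[2H-H'^2]+o_m(1)\,w\ \ge\ -o_m(1)\,w .$$
Moreover $|T_i|\le C_0w$, and $H''(r_i)=1$ outside a fraction $C_0/M_0$ of the samples. With $\tilde D=1/\lambda+\Gamma(q)\nu$, it follows that
$$\hat{\mathbb E}T_i\ge\frac{t'\xi'(t)+\rho'}{\tilde D}-\Big(\frac{C_0}{M_0}+o_m(1)\Big)w .$$

At $p=0$ we have $\hat{\mathbb E}|F_0^\sharp(Z_{0,i})|=O(m^{-1/2})$, because $\sigma(z)-\sigma_1z$ has no Hermite component of degree at most one. Use the law of large numbers for the initial value, choose $M_0$ and then $m$ large, and integrate (7). This gives
$$\mathbb E\hat{\mathbb E}\,2H(r_i)\Big|_{p=1}\ge\frac{\mathbb E(y-F_0^\flat(z_0))^2}{\tilde D(0)}+\int_0^1\frac{\mathrm d\xi(t)+\mathrm d\rho}{\tilde D}-\int_0^1\frac{\mathrm dq}{\psi\Gamma(q)}-\frac\delta2 . \tag{8}$$
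We have enlarged the range of the last integral from $[q(0),1]$ to $[0,1]$.

### 7.4 Eliminating the correlation function

The bound (8) still depends on the algorithm through $q(p)$. We have $\nu(p)\le\xi'(q(p))$, and $\Gamma$ is non-increasing. Integration by parts therefore gives
$$\tilde D(p)=1+\Gamma(1)\xi'(1)-\int_p^1\nu\,\mathrm d\Gamma(q)\ \le\ D(q(p))\ \le\ D(0).$$
By (6), the first term of (8) and the $\mathrm d\rho$ term together are at least $u_0/D(0)$.

Since $t\le q$ and $1/D$ is non-decreasing, a second integration by parts gives
$$\int_0^1\frac{\mathrm d\xi(t(p))}{D(q(p))}\ \ge\ \frac{\xi(1)}{D(1)}-\int_0^1\xi\,\mathrm d\Big(\frac1D\Big)=\int_0^1\frac{\xi'}D\,\mathrm dq .$$
The right side of (8) is thus at least $\mathsf P(\Gamma;u_0)-\delta/2$. Finally, $\hat{\mathbb E}\,2H(r_i)$ at $p=1$ concentrates by the Poincaré inequality, and it is at most $\hat L_M(\theta)+o_P(1)$. ∎

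## A Appendix for Section 5: Uniform laws

*Proof of Lemma 6.* At fixed $m$, the 1-Lipschitz functions vanishing at zero are totally bounded in the norm $\sup_z|\chi(z)|/(1+|z|^2)$. Also $\|X\|\le C\sqrt n$ w.h.p. So it suffices to treat a single $\chi$.

For (a), take a net of Frobenius accuracy $\sqrt{m'/m}$ with at most $(1+2K\sqrt m)^{m'd}$ points. At each point, a deviation $t$ has probability at most $2e^{-cnt^2}$, by Gaussian concentration or Hoeffding's inequality. A union bound gives the claim.

For (b), symmetrization and contraction bound $\mathbb E\sup_W\big|\hat{\mathbb E}|S_\chi|-\mathbb E|S_\chi|\big|$ by $4\sqrt m$ times the Rademacher average of one centered unit. By contraction, that average is at most $C\sqrt{d/n}$. If $\|\chi\|_\infty\le\eta$, Dudley's bound with covering numbers $(C/t)^d$ improves it to $C\eta\sqrt{\log(1/\eta)\,d/n}$. The supremum is $K/\sqrt n$-Lipschitz in $X$, so it concentrates.

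Finally, the Poincaré inequality gives $\|S_\chi\|_{L^2}\le K$. For unit columns, every Hadamard power of $W^{\mathsf T}W$ has norm at most $K^2$. The Hermite expansion then gives $\|S_\chi\|_{L^2}\le K\eta$. ∎

*Proof of Lemma 7.* Let $f^\sharp(x)=F^\sharp(W^{\mathsf T}x)$. Since $|\xi(t)|\le\xi(1)t^2$,
$$\mathbb E(f^\sharp)^2=\frac1m\sum_{j,j'}\xi(\langle w_j,w_{j'}\rangle)=\xi(1)+O(1/m).$$
Let $P$ project onto the span of $W_*$, $V$ and $We$. The remainder $y-f_\theta+f^\sharp$ depends only on $(Px,\varepsilon)$. Moreover,
$$\|\mathbb E[f^\sharp\mid Px]\|_{L^2}\le Cm^{-1/2}\sum_j|Pw_j|^2\le C/\sqrt m.$$
Expanding the square proves the lemma. ∎

## B Appendix for Section 5: Random matrix inequalities

We first take deterministic coefficients with values in a fixed finite set of *types* $\kappa$. Let $X_\kappa$ collect the $n_\kappa$ rows of type $\kappa$. Passing to subsequences, we may assume $n_\kappa/d\to\alpha_\kappa$.

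We use the following standard fact [HP00, NS06]. Let $l_\kappa$ be the creation operators on the full Fock space, with vacuum $\Omega$. Normalized traces of polynomials in the matrices $X_\kappa^{\mathsf T}X_\kappa/d$ converge in probability to the vacuum expectations of the same polynomials in the free Marchenko–Pastur elements
$$\mathsf w_\kappa=(\sqrt{\alpha_\kappa}+l_\kappa)(\sqrt{\alpha_\kappa}+l_\kappa^*).$$
Since the matrices have bounded norm, this extends to continuous functions of self-adjoint polynomials. Recall that $l_\kappa^*l_{\kappa'}=\delta_{\kappa\kappa'}$ and $\sum_\kappa l_\kappa l_\kappa^*=1-P_\Omega$.

### B.1 Lemma 8 for deterministic $(A_i)$ and $\Gamma$

For $\eta>0$, put $J=\Gamma^{-1}-\alpha\hat{\mathbb E}h(A_i)+\eta I$ and
$$\mathcal M=\sum_iA_i\otimes x_ix_i^{\mathsf T}+d\,J\otimes I .$$
Let $\mathsf M$ be the Fock space limit of $\mathcal M/d$. Define
$$N_\kappa=\Gamma^{-1}+A_\kappa,\qquad T_\kappa=N_\kappa^{1/2}\otimes l_\kappa^*+\sqrt{\alpha_\kappa}\,N_\kappa^{-1/2}A_\kappa\otimes1.$$
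Using $h(A_\kappa)=A_\kappa-A_\kappa N_\kappa^{-1}A_\kappa$, direct expansion gives
$$\mathsf M=\eta+\Gamma^{-1}\otimes P_\Omega+\sum_\kappa T_\kappa^*T_\kappa .$$
Thus $\mathsf M\succeq\eta$, and the vacuum block $\mathsf G$ of $\mathsf M^{-1}$ satisfies $\mathsf G\preceq\Gamma$.

In the basis of words, $\mathsf M$ is a block matrix on a tree. The edge from $\Omega$ to the word $\kappa$ carries $\sqrt{\alpha_\kappa}A_\kappa$. The subtree rooted at $\kappa$ is a copy of $\mathsf M$ with $A_\kappa$ added to the root block. Its root Green function is therefore
$$\mathsf G_\kappa=(\mathsf G^{-1}+A_\kappa)^{-1}\preceq N_\kappa^{-1}.$$
By Schur's formula, the vacuum block of $\mathsf M^{-1}\mathsf w_\kappa$ is $\alpha_\kappa(\mathsf G-\mathsf GA_\kappa\mathsf G_\kappa)=\alpha_\kappa\mathsf G_\kappa$.

Let $c$ be the matrix with rows $c_i$, and let $Q=U^{\mathsf T}U$. Put
$$\zeta=\sum_ix_i(A_iU^{\mathsf T}\Xi_i)^{\mathsf T}+\Xi^{\mathsf T}c.$$
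Then $n$ times the left side of the lemma equals
$$\sum_i\operatorname{Tr}(A_iQ)+\mathbb E_\Xi\big[\langle Y,\mathcal MY\rangle+2\langle\zeta,Y\rangle\big]-d\operatorname{Tr}(J\Sigma). \tag{9}$$

Only $o(d)$ eigenvalues of $\mathcal M$ lie below $\eta d/2$. Raise them to $\eta d/2$, and call the result $\mathcal M_+$. Since $\|\mathcal M\|=O(n)$ and $\operatorname{Cov}(Y)\preceq K^2I/n$, this changes (9) by $o(n)$. The expectation in (9) is then at least $-\operatorname{Tr}(\mathcal M_+^{-1}\operatorname{Cov}\zeta)$.

Up to a cross term of rank at most $2m^2$ and norm $O(n)$,
$$\operatorname{Cov}\zeta=\sum_i(A_iQA_i)\otimes x_ix_i^{\mathsf T}+(c^{\mathsf T}c)\otimes I .$$
Hence
$$\operatorname{Tr}(\mathcal M_+^{-1}\operatorname{Cov}\zeta)=\sum_\kappa n_\kappa\operatorname{Tr}(A_\kappa QA_\kappa\mathsf G_\kappa)+\operatorname{Tr}(c^{\mathsf T}c\,\mathsf G)+o_P(n).$$
Insert $\mathsf G_\kappa\preceq N_\kappa^{-1}$ and $\mathsf G\preceq\Gamma$, and take $\eta$ small. This proves the inequality, uniformly in $(c,U,\mathcal D)$.

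### B.2 Lemma 9 for deterministic $(A_i,\Phi_i)$ and $\Lambda$

Drop the types with $\alpha_\kappa=0$, and set $B_\kappa=\sqrt{\alpha_\kappa}\Phi_\kappa$. Add one auxiliary type with positive rate and $A_0=0$, choosing $B_0$ so that $\sum_\kappa B_\kappa^2=I$. Then $T=\sum_\kappa B_\kappa\otimes l_\kappa$ is an isometry, and $l_\kappa^*T=B_\kappa$.

For the standard basis $(e_j)$ of $\mathbb R^m$, consider the unit vectors
$$\phi_j=s^{-1/2}\sum_{i=1}^sT^i(e_j\otimes\Omega).$$
They satisfy $l_\kappa^*\phi_j=B_\kappa\phi_j+O(s^{-1/2})$. The map $E\mapsto\sum_\kappa B_\kappa EB_\kappa$ preserves the trace, so $\sum_j\langle\phi_j,E\phi_j\rangle=\operatorname{Tr}E$ for every $m\times m$ matrix $E$. Therefore
$$\sum_j\Big\langle\phi_j,\Big(\frac1\alpha\sum_\kappa A_\kappa\otimes\mathsf w_\kappa-\Lambda\Big)\phi_j\Big\rangle=\sum_\kappa\frac{\alpha_\kappa}\alpha\operatorname{Tr}[A_\kappa(I+\Phi_\kappa)^2]-\operatorname{Tr}\Lambda+O(s^{-1/2}).$$
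Letting $s\to\infty$ bounds the bottom of the spectrum of the limiting operator.

The vacuum is cyclic and tracial for the algebra generated by the $\mathsf w_\kappa$, so its state is faithful. The limiting spectral measure thus has positive mass within $\delta/2$ of the bottom of the spectrum. This gives $cd$ eigenvalues below the stated level. The constant $c$ is uniform in the type counts, by the subsequence argument.

### B.3 Uniformity in the coefficients

Work on the convex set $\{\|X\|\le2(\sqrt n+\sqrt d)\}$. There, the left side of Lemma 8 is $C/n$-Lipschitz in $X$. Indeed, its derivative in a direction $\dot X$ is at most
$$\frac Cn\Big(\sum_i\mathbb E_\Xi|\Delta_i|^2\Big)^{1/2}\Big(\sum_i\mathbb E_\Xi|Y^{\mathsf T}\dot x_i|^2\Big)^{1/2}\le\frac Cn\|\dot X\|_F .$$
The same Lipschitz bound holds for the supremum over $(c,U,\mathcal D)$ of the difference between the two sides.

For Lemma 9, count eigenvalues with a Lipschitz cutoff and divide by $d$. By the Hoffman–Wielandt inequality, this statistic is also $C/n$-Lipschitz.

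Gaussian concentration now improves both conclusions to failure probability $e^{-cn^2}$ on this set. Rounding the matrix coefficients to a fine finite net leaves at most $C^n$ choices. In Lemma 9, we first shrink the $\Phi_i$ slightly so that rounding preserves their constraint. A union bound and continuity in the coefficients complete both proofs. ∎

## C Appendix for Sections 3 and 4

### C.1 Proof of Proposition 3

Lagrange duality in (2) gives
$$\Theta(q,u)=\sup_{\gamma>0}\Big\{\frac{\xi'}{1+\gamma\xi'}-\gamma u\xi''-\frac1{\psi\gamma}\Big\}. \tag{10}$$
Given $\Gamma$, put $J(q)=1+\int_q^1\Gamma\xi''$, so that $D=J+\Gamma\xi'$. Taking $\gamma=\Gamma/J$ in (10) yields
$$(u/J)'\ge\frac{\xi'}D-\frac1{\psi\Gamma}. \tag{11}$$
Integration gives $\Psi\ge\mathsf P$. Large constant functions $\Gamma$ show that $\sup\mathsf P\ge0$. By continuity, it remains to treat $u_0>0$ with $\Psi(u_0)>0$.

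In this case $u>0$ on $[0,1]$. Indeed, zero is absorbing if $\psi\le1$, while $\Theta(q,0)>0$ on $(0,1)$ if $\psi>1$. On $(0,1)$ the maximizer in (10) is the unique solution of
$$\gamma^2u\xi''+\Big(\frac{\gamma\xi'}{1+\gamma\xi'}\Big)^2=\frac1\psi,$$
and it is $C^1$ in $q$. This equation also shows that $\gamma\xi''$ and $1/\gamma$ are integrable. Put $J(q)=\exp\int_q^1\gamma\xi''$ and $\Gamma=\gamma J$. Then (11) holds with equality.

We claim that this $\Gamma$ is non-increasing. Let $A=u/J^2$ and $s=\Gamma\xi'/D<1$. At the optimizer,
$$u'=\frac{\xi'}{(1+\gamma\xi')^2}-2\gamma u\xi'',$$
so $A'=\xi'/D^2\ge0$. Also $D'=\Gamma'\xi'$, and the equation for $\gamma$ reads
$$\frac1{\psi\Gamma^2}=A\xi''+\frac{\xi'^2}{D^2}.$$
Differentiating it gives
$$-\frac{2\Gamma'}{\Gamma^3}\Big(\frac1\psi-s^3\Big)=(A\xi'')'+\frac{2\xi'\xi''}{D^2}\ge0 .$$
Since $s^3<s^2\le1/\psi$, the claim follows.

Finally, freeze $\Gamma$ at its values at $\eta$ and $1-\eta$ outside $[\eta,1-\eta]$. The resulting functions lie in $\mathscr G$. By dominated convergence, their values of $\mathsf P$ tend to $\Psi(u_0)$ as $\eta\to0$. ∎

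### C.2 Proof of Corollary 4

Scaling (3) gives $\Psi_a(u_0)=a^2\Psi_1(u_0/a^2)$. Since $\Psi_1$ is monotone and continuous, the threshold $a_*$ exists.

We always have $\Theta\ge-2\sqrt{u\xi''/\psi}$, so
$$\sqrt{\Psi(u_0)}\ge\sqrt{u_0}-a\mathsf A/\sqrt\psi . \tag{12}$$
This gives the lower bound on $a_*$. For $\psi<1$, the choice $s=1$, $b=\sqrt{1/\psi-1}$ gives the upper bound.

For $\psi=1$, take $s=\sqrt{1-b^2}$. Then $\Theta\le\xi'b^4-2b\sqrt{u\xi''}$ for all $b\in[0,1]$, and in particular $\Theta\le0$. Choosing $b$ to be a small multiple of $u^{1/6}$ gives $\Theta\le-cu^{2/3}$ for $q\ge1/2$ and $u\le1$. Every small enough initial value therefore reaches zero, so $a_*(1)<\infty$.

For $\psi>1$, suppose that $u(1)=0$. As in (12), $\sqrt{u(q)}\le\psi^{-1/2}\int_q^1\sqrt{\xi''}$. Also $\Theta\ge c-2\sqrt{u\xi''/\psi}$ for some $c>0$ and all $q\ge1/2$. Hence
$$0\ge u(1)-u(q)\ge c(1-q)-\frac1\psi\Big(\int_q^1\sqrt{\xi''}\Big)^2\ge(1-q)\Big(c-\frac1\psi\int_q^1\xi''\Big).$$
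The right side is positive for $q$ near one, a contradiction. ∎

### C.3 Proof of Proposition 5

Here $\tau=1$, and
$$\sigma_1^2=2\beta^2e^{-\beta^2},\qquad \xi(q)=2e^{-\beta^2}\big(\sinh(\beta^2q)-\beta^2q\big).$$
Since $\xi''(q)\le\beta^4e^{-\beta^2(1-q)}$, we have $\mathsf A\le2$. The first claim follows from (12).

For the second, we combine a second moment bound with concentration, following Frieze [Fri90]. Let $F(z)=m^{-1/2}\sum_j\sigma(z_j)$, and let $\chi\ge0$ be a smooth bump supported on $[-\eta,\eta]$. Put
$$\chi_y(t)=\frac{\chi(t-y)}{\mathbb E\chi(F(N)-y)},\qquad \mathcal Z=\int_{O(d,m)}\prod_i\chi_{y_i}\big(F(W^{\mathsf T}x_i)\big)\,\mathrm dW,$$
where $\mathrm dW$ is the uniform probability measure. Then $\mathbb E[\mathcal Z\mid y]=1$. By the central limit theorem, $\|\chi_y'\|_\infty^2\le C_\eta$ for $\beta\ge1$ and $m$ large, with $C_\eta$ independent of $\beta$.

Let $z,z'$ be standard Gaussian vectors with cross-covariance $Q$, and let $s_j$ be the singular values of $Q$. Interpolate between cross-covariance $0$ and $Q$. The function $\nabla F(z)^{\mathsf T}Q\nabla F(z')$ has variance $O(1/m)$ along the interpolation, so
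$$\operatorname{Cov}\big(\chi_y(F(z)),\chi_y(F(z'))\big)\le C_\eta\Big(\sigma_1^2+\frac1m\sum_{j,j'}\xi(|Q_{jj'}|)+o_m(1)\Big).$$
For $p\ge2$, the entrywise $\ell^p$ norm is at most the Schatten $p$-norm. The double sum is therefore at most $\sum_j\xi(s_j)$.

For independent uniform $W,W'$, the matrix $Q=W^{\mathsf T}W'$ has density proportional to $\det(I-Q^{\mathsf T}Q)^{(d-2m-1)/2}$, with normalization polynomial in $d$ [Eat89]. As $\beta\to\infty$, we have $\xi\to0$ on $[0,1)$, while $\xi\le1$ and $\xi(s)/s^2$ is increasing. Thus, for large $\beta$,
$$\psi C_\eta\,\xi(s)\le-\tfrac14\log(1-s^2)\qquad\text{for all }s\in[0,1).$$
It follows that $\mathbb E[\mathcal Z^2\mid y]\le e^{\epsilon n+o(n)}$, where $\epsilon=C_\eta(\sigma_1^2+o_m(1))$. Hence $\min_W\hat L_\infty^{1/2}\le\eta$ with probability at least $e^{-\epsilon n-o(n)}$.

This minimum is $\beta\sqrt{2/n}$-Lipschitz in $X$. Gaussian concentration gives, w.h.p.,
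$$\min_W\hat L_\infty^{1/2}\le\eta+2\beta\sqrt\epsilon+o(1).$$
Take $\eta$ small, then $\beta$ large, and then $m$ large. ∎
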